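\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Inference for unbalanced optimal transport matching with a vanishing penalty: sharp thresholds for two and for several arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gunsilius and Xu proved a central limit theorem for the potentials of multimarginal unbalanced optimal transport with a fixed entropic penalty $\eps$, and left open the case of a vanishing penalty. This article determines, up to logarithmic factors, how quickly $\eps$ may vanish with the sample size $N$. For Lipschitz costs and compactly supported marginals, we prove finite-sample Gaussian approximations in the supremum norm for the empirical potentials and for their bootstrap. If balls of radius $\eps$ have mass at least of order $\eps^d$, the approximations hold once $N\eps^{d+2}$ (two marginals) or $N\eps^{2d+2}$ (three or more marginals) grows faster than a fixed power of $\log N$. Both exponents are optimal over this class of models. As consequences we obtain simultaneous bootstrap confidence bands and Gaussian limits, with explicit variance, for integrals against the optimal matching. The latter confirms a conjecture of Gunsilius and Xu.
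\end{abstract}

\section{Introduction}

Matching estimators of causal effects compare individuals who have similar covariates but received different treatments. \citet{GX} construct the matches by multimarginal unbalanced optimal transport. Their method handles $J\ge2$ treatment arms at once and downweights individuals who have no good counterpart. The weights are determined by $J$ dual potentials and by an entropic penalty $\eps$, which sets how widely each match is spread.

The main theorem of \citet{GX} is a functional central limit theorem for the empirical potentials, together with the validity of the bootstrap. It requires a smooth cost, convex supports, and a fixed $\eps\in(0,1)$. Close matches call for a small penalty, however, and a limit theorem at fixed $\eps$ does not tell the researcher how small it may be for a given sample size. They name the vanishing penalty and a finer analysis of the variance as open problems. They also conjecture that the limit law of the matching itself is Gaussian.

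\subsection{Earlier limit theorems and the remaining gap}

For balanced entropic transport at fixed $\eps$, the theory is well developed. \citet{GLN} and \citet{GKRS} prove central limit theorems for the potentials under smooth costs, and \citet{GH} obtain weak limits without smoothness. \citet{LC} treat several marginals and the bootstrap, with constants that are exponential in $1/\eps$. For the unbalanced problem, \citet{APP} give finite-sample error bounds for the coupling.

Error bounds that track $\eps$ appear in \citet{Str} and, for balanced potentials in the supremum norm, in \citet{Bel}. Such bounds do not identify a limit law. The closest work on limit laws is \citet{Mor}, who proves pointwise central limit theorems with $\eps\to0$ for the balanced quadratic problem with $C^4$ densities. His results cover self-transport and, under further conditions, two different marginals. \citet{GMS} prove a functional limit theorem in an $L^p$ space for unregularized semidiscrete potentials when $d\le3$. Both papers rely on the regularity of the quadratic two-marginal problem. We know of no Gaussian approximation or bootstrap theorem with a vanishing penalty for unbalanced or multimarginal transport.

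\subsection{Outline of the results}

Let $1/M$ be the smallest mass that a marginal gives to a ball of radius $\eps$ centered in its support. Theorem \ref{thm:main} approximates the empirical potentials and their bootstrap, in the supremum norm, by an explicit Gaussian process. Up to logarithmic factors, the approximation holds when
\begin{equation}\label{eq:informal}
N\gg M/\eps^{2}\quad(J=2),\qquad\qquad N\gg M^2/\eps^{2}\quad(J\ge3).
\end{equation}
The cost only needs to be Lipschitz, and nothing is assumed about the solution of the unregularized problem. At fixed $\eps$ this gives the theorem of \citet{GX} without smoothness of the cost, convexity of the supports, or the restriction $\eps<1$.

Theorem \ref{thm:sharp} shows that both thresholds in \eqref{eq:informal} are sharp. With two arms, the limit at $N\asymp M/\eps^2$ can be non-Gaussian. With three or more arms, the error can be of larger order than the Gaussian process when $N$ is within a logarithmic factor of $M^2/\eps^2$. A third arm thus changes the worst-case exponent, while further arms do not.

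The proofs borrow several ideas. Bounding the density of the coupling by the mass of $\eps$-balls follows \citet{Str}. Using concavity of the dual in the empirical $L^2$ norm follows \citet{RS}. The maximum principle for two marginals underlies the known contraction of the unbalanced Sinkhorn algorithm \citep{CPSV,SFVTP}. Our Gaussian coupling discretizes the empirical process in the manner of \citet{Rio}, and the passage to confidence bands follows \citet{CCK14}. The additional ingredient is the treatment of the quadratic remainder of the Sinkhorn system. Its leading part depends only on the \emph{sum} of the errors of the potentials over a match, and this sum is on average much smaller than its terms can be. Exploiting this gives the exponents in \eqref{eq:informal}.

\section{The matching problem and its linearization}

\subsection{Unbalanced optimal transport and its dual}

Let $\mu_1,\dots,\mu_J$ be probability measures with compact supports $\X_j\subset\mathbb{R}^d$, and let $\mu^\otimes$ be their product on $\X=\prod_j\X_j$. For a cost $c$ and a Csisz\'ar divergence $\mathrm{D}_\phi$, the optimal matching $\gamma^*$ solves
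\[
\inf_{\gamma\ge0}\ \int c\dd\gamma+\eps\,\mathrm{KL}(\gamma\,\|\,\mu^\otimes)+\sum_{j=1}^J\mathrm{D}_\phi(\gamma_j\,\|\,\mu_j),
\]
where $\gamma_j$ is the $j$-th marginal of $\gamma$.

We view a tuple $u=(u_1,\dots,u_J)$ as one function on the disjoint union $\Z$ of the $\X_j$, and write $Su(x)=\sum_ju_j(x_j)$. Likewise, a tuple $\nu=(\nu_1,\dots,\nu_J)$ of probability measures on the $\X_j$ is one measure on $\Z$, of mass $J$. We write $\nu_{-I}$ for the product of the $\nu_i$ with $i\notin I$.

Let $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$ and $w(t)={\phi^*}'(-t)$. For marginals $\nu$, the dual problem \citep{CPSV,SFVTP,GX} is to maximize
\[
\mathcal{F}(\varphi)=-\int_\Z\phi^*(-\varphi)\dd\nu-\eps\int_\X e^{(S\varphi-c)/\eps}\dd\nu^\otimes .
\]
Its first-order conditions form the generalized Sinkhorn system
\begin{equation}\label{eq:foc}
w(\varphi_j(x_j))=\int e^{(S\varphi(x)-c(x))/\eps}\dd\nu_{-j}\qquad\text{for all }x_j\in\X_j,\ j=1,\dots,J.
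\end{equation}
We impose \eqref{eq:foc} on all of $\X_j$, which defines the potentials outside the support of $\nu_j$. Let $\varphi^*$ be the solution for $\nu=\mu$. Then
\[
\dd\gamma^*=p\dd\mu^\otimes,\quad p=e^{(S\varphi^*-c)/\eps},\qquad\text{and}\qquad \dd\gamma^*_j=m\dd\mu_j,\quad m=w(\varphi^*).
\]
Thus $m(z)$ is the total weight that the matching gives to an individual with covariates $z$.

\subsection{The influence function}

For a set $I$ of arms let $p_I=\int p\dd\mu_{-I}$. For $z\in\X_j$ and $y\in\X_i$, put $q(z,y)=p_{\{j,i\}}(z,y)/m(z)$ if $i\ne j$, and $q(z,y)=0$ if $i=j$. For $i\neq j$ this is the conditional density, with respect to $\mu_i$, of the match of $z$ in arm $i$. With $\ell=-\log w$, define
\[
b=\ell'(\varphi^*),\qquad D=1+\eps b,\qquad Pu(z)=\int_\Z q(z,y)u(y)\dd\mu(y),\qquad Hu=Du+Pu.
\]
For the Kullback--Leibler divergence, $\ell(t)=t$ and $b=1$. The operator $H$ is the linearization of \eqref{eq:foc}. The influence of an observation $y$ on the potentials is
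\[
\psi(\cdot,y)=-\eps H^{-1}q(\cdot,y).
\]

\section{Statistical properties of the matching under a vanishing penalty}\label{sec:stats}

The marginals, the cost and the penalty $\eps$ may all change with $N$. We keep $J$, $d$, $\phi$ and a number $\Lambda\ge1$ fixed, and constants in this section depend on these only.

\begin{assumption}\label{ass:sample}
Arm $j$ consists of $N_j$ independent draws from $\mu_j$, and the arms are independent. With $N=\sum_jN_j$, we have $N_j\ge N/\Lambda$ for all $j$.
\end{assumption}

\begin{assumption}\label{ass:cost}
We have $\X_j\subset[-\Lambda,\Lambda]^d$ and $0<\eps\le\Lambda$. The cost satisfies $|c|\le\Lambda$ and is $\Lambda$-Lipschitz in each argument.
\end{assumption}

\begin{assumption}\label{ass:div}
The conjugate $\phi^*$ belongs to $C^3(\mathbb{R})$, and ${\phi^*}''>0$.
\end{assumption}

Positivity of ${\phi^*}''$ is also used in the proof of \citet{GX}. Assumption \ref{ass:div} can be localized. It suffices that it hold on an open interval, provided that $-\varphi^*$ takes values in a fixed compact subinterval, on which the constants then depend. At fixed $\eps$ this covers conjugates with a restricted domain. The reduction is given at the end of Appendix \ref{app:main}.

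Let $\hat\mu_j$ be the empirical measure of arm $j$, and let $\tilde\mu_j$ be the empirical measure of $N_j$ draws from $\hat\mu_j$, taken independently in each arm. Let $\hat\varphi$ and $\tilde\varphi$ solve \eqref{eq:foc} for $\nu=\hat\mu$ and $\nu=\tilde\mu$, and let $\hat\gamma$ be the optimal matching for $\hat\mu$. Let $G$ be the centered Gaussian process on $\Z$ with
\[
\Cov(G(z),G(z'))=\sum_{j=1}^J\frac{N}{N_j}\Cov_{\mu_j}\big(\psi(z,\cdot),\psi(z',\cdot)\big),\qquad \sigma^2=\sup_{z\in\Z}\Var G(z).
\]
Finally, with $\B(x,\eps)$ the closed ball, set
\[
M=\max_j\sup_{x\in\X_j}\frac1{\mu_j(\B(x,\eps))},\qquad L=\log N,\qquad \delta=\sqrt{\frac{ML}{N}},\qquad
\eta=\begin{cases}\delta/\eps,&J=2,\\ \sqrt M\,\delta/\eps,&J\ge3.\end{cases}
\]
Compactness implies $M<\infty$. If each $\mu_j$ has a density bounded below on a fixed convex body that is its support, then $M=O(\eps^{-d})$.

The first result shows that these objects are well defined and bounds the variance.

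\begin{proposition}\label{prop:basic}
Let Assumptions \ref{ass:sample}--\ref{ass:div} hold.
\begin{enumerate}
\item[(i)] For every $\nu$, the system \eqref{eq:foc} has a unique bounded solution. It is $\Lambda$-Lipschitz in each arm and bounded by a constant $C$.
\item[(ii)] The operator $H$ is invertible on the bounded measurable functions on $\Z$, the function $\psi$ is Lipschitz, and
\[
C^{-1}\max_j\Var_{\mu_j}(m)\le\sigma^2\le CM.
\]
\end{enumerate}
\end{proposition}

In particular, $\sigma$ stays away from zero whenever the variance of the weights in some arm does. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:sample}--\ref{ass:div} hold. There are constants $C,\eta_0>0$ such that the following holds whenever $\eta\le\eta_0$.
\begin{enumerate}
\item[(i)] With probability at least $1-C/N$,
\[
\Big\|\sqrt N(\hat\varphi-\varphi^*)-\sqrt N\int_\Z\psi(\cdot,y)\dd(\hat\mu-\mu)(y)\Big\|_\infty\le C\eta\sqrt L\,(1+\sigma).
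\]
\item[(ii)] On an enlarged probability space there are versions $G$ and $\tilde G$ of the Gaussian process, with $\tilde G$ independent of the data, such that with probability at least $1-C/N$,
\[
\big\|\sqrt N(\hat\varphi-\varphi^*)-G\big\|_\infty+\big\|\sqrt N(\tilde\varphi-\hat\varphi)-\tilde G\big\|_\infty\le C\eta^{1/(d+1)}L^2(1+\sigma).
\]
\end{enumerate}
\end{theorem}

We state a coupling because $\sigma$ can diverge as $\eps\to0$, and $G/\sigma$ need not have a weak limit. The bound in (ii) is $o((1+\sigma)/L^2)$ under the condition
\begin{equation}\label{eq:rate}
\frac{N\eps^2}{ML^{8d+9}}\to\infty\quad(J=2),\qquad\qquad\frac{N\eps^2}{M^2L^{8d+9}}\to\infty\quad(J\ge3).
\end{equation}
If $M=O(\eps^{-d})$, this allows $\eps=N^{-a}$ for every $0\le a<1/(d+2)$ with two arms, and for every $0\le a<1/(2d+2)$ with more arms. Sinkhorn iterates can replace the exact potentials once their numerical error is $o_P(N^{-1/2}L^{-2})$.

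\begin{corollary}\label{cor:band}
Let Assumptions \ref{ass:sample}--\ref{ass:div} hold.
\begin{enumerate}
\item[A.] Suppose that \eqref{eq:rate} holds and $\liminf\sigma>0$. For $\alpha\in(0,1)$, let $\hat t$ be the $(1-\alpha)$-quantile of $\|\tilde\varphi-\hat\varphi\|_\infty$ given the data. Then
\[
\mathbb{P}\big(|\hat\varphi(z)-\varphi^*(z)|\le\hat t\ \text{ for all }z\in\Z\big)\to1-\alpha.
\]
\item[B.] Suppose that $\mu$, $c$ and $\eps>0$ are fixed and $N_j/N\to\rho_j$. Then $\sqrt N(\hat\varphi-\varphi^*)$ converges weakly in $\prod_jC(\X_j)$ to the centered Gaussian process with covariance $\sum_j\rho_j^{-1}\Cov_{\mu_j}(\psi(z,\cdot),\psi(z',\cdot))$, and the bootstrap is consistent.
\end{enumerate}
\end{corollary}

Part B is the fixed-penalty theorem of \citet{GX}, with an explicit covariance. The next corollary treats the matching itself. For a bounded measurable $g$ on $\X$, let $\bar g(z)=m(z)^{-1}\int gp\dd\mu_{-j}$ for $z\in\X_j$, and let $\chi_g=Dm\,H^{-1}\bar g$.

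\begin{corollary}\label{cor:matching}
Let Assumptions \ref{ass:sample}--\ref{ass:div} hold, and suppose that $N\eps^3/(M^2L^2)\to\infty$. For any measurable $g$ with $|g|\le1$, possibly depending on $N$,
\[
\sqrt N\int g\dd(\hat\gamma-\gamma^*)=\sqrt N\int\chi_g\dd(\hat\mu-\mu)+o_P(1).
\]
If $V=\sum_j(N/N_j)\Var_{\mu_j}(\chi_g)$ stays away from zero, the left side divided by $\sqrt V$ converges to a standard normal law. In the setting of Corollary \ref{cor:band}.B, the joint limit for finitely many fixed $g$ is Gaussian.
\end{corollary}

The last statement proves the conjecture made after Corollary 2 of \citet{GX}. We do not claim that the rate condition in Corollary \ref{cor:matching} is optimal.

\section{Sharpness of the thresholds}\label{sec:sharp}

Apart from the logarithms, neither condition in \eqref{eq:rate} can be weakened.

\begin{theorem}\label{thm:sharp}
Let $\mathrm{D}_\phi$ be the Kullback--Leibler divergence and let $0<\beta<d$. In each case below there is a sequence of models that satisfies Assumptions \ref{ass:sample}--\ref{ass:div} with a fixed $\Lambda$, has $\eps\to0$ and $M\asymp\eps^{-\beta}$, and has the stated properties.
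\begin{enumerate}
\item[(i)] Let $J=2$ and $A\in(0,\infty)$. Then $N\eps^2/M\to2A$, and at some point $z$ the variable $\sqrt{N/M}\,(\hat\varphi-\varphi^*)(z)$ converges to a non-Gaussian law.
\item[(ii)] Let $J\ge3$. Then $N\asymp M^2/(\eps^2L^6)$, and $\sqrt N\|\hat\varphi-\varphi^*\|_\infty\ge\sqrt M\,L$ with probability tending to one, whereas $\|G\|_\infty=O_P(\sqrt{ML})$.
\end{enumerate}
In both cases, no coupling satisfies $\|\sqrt N(\hat\varphi-\varphi^*)-G\|_\infty=o_P(1+\sigma)$.
\end{theorem}

Letting $\beta\uparrow d$ shows that the exponents $1/(d+2)$ and $1/(2d+2)$ cannot be increased over the class $M=O(\eps^{-d})$.

In the first example, a small group of individuals is matched almost entirely within itself. A sampling imbalance of relative size $\sqrt{M/N}$ in this group changes the logarithm of its outside matches by about $\lambda=\sqrt{M/N}/\eps$. The response is nonlinear when $\lambda\asymp1$. The second example arranges triples of individuals along a tree. Each leaf produces a second-order error of size $\lambda^2$, and the tree amplifies these errors by a factor of about $\sqrt M$. With two arms, the maximum principle rules out such amplification.

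\section{Conclusion}

The potentials of the unbalanced matching remain approximately Gaussian, and the bootstrap remains valid, when the penalty vanishes at a polynomial rate. Over Lipschitz costs, the required sample size is $M/\eps^2$ for two arms and $M^2/\eps^2$ for more, up to logarithmic factors.

These are worst-case thresholds. The examples in Theorem \ref{thm:sharp} are discrete and change with $N$, and a fixed smooth model may allow a smaller penalty, as self-transport does in \citet{Mor}. Also, as in \citet{GX}, inference is centered at the population solution for the chosen $\eps$. Removing the bias of the resulting causal estimators would require the weight of the divergence terms to vanish as well, which we have not studied.

\appendix
\section{Proofs}

The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants as in Section \ref{sec:stats}. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$ or $L^2(\mu_i)$, $1_i$ for the indicator of $\X_i\subset\Z$, and $Q(t)=e^t-1-t$. Since $\phi^*$ is nondecreasing and strictly convex, $w>0$. Hence $\ell\in C^2(\mathbb{R})$ and $\ell'>0$. These are the only properties of the divergence that we use.

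\subsection{Proof of Proposition \ref{prop:basic}}

\emph{Part (i).} Equation \eqref{eq:foc} can be written as
\[
\varphi_j+\eps\ell(\varphi_j)=-\eps\log\int e^{(\sum_{i\ne j}\varphi_i-c)/\eps}\dd\nu_{-j}.
\]
The right side is $\Lambda$-Lipschitz with oscillation at most $2\Lambda$. The map $t\mapsto t+\eps\ell(t)$ has a $1$-Lipschitz inverse on $\mathbb{R}$, so $\varphi_j$ has the same two properties. Solving this equation maximizes $\mathcal{F}$ in $\varphi_j$. We may therefore maximize $\mathcal{F}$ over functions with these properties.

With $t_j=\int\varphi_j\dd\nu_j$, Jensen's inequality gives
\[
\mathcal{F}(\varphi)\le-\sum_j\phi^*(-t_j)-\eps e^{(\sum_jt_j-\Lambda)/\eps}.
\]
The right side is strictly concave and has a critical point with $t_1=\dots=t_J$, so it tends to $-\infty$ at infinity. The Arzel\`a--Ascoli theorem now gives a maximizer. It solves \eqref{eq:foc} on the support of $\nu$, where the solution is unique by strict concavity. Equation \eqref{eq:foc} determines its extension.

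The total mass of the coupling equals $\int w(\varphi_j)\dd\nu_j$ for each $j$. It therefore equals $w(t)$ for a number $t$ with $\|\varphi-t\|_\infty\le2\Lambda$. It also equals $\int e^{(S\varphi-c)/\eps}\dd\nu^\otimes$, so $|Jt+\eps\ell(t)|\le(2J+1)\Lambda$. Since $\ell$ is increasing, $J|t|\le(2J+1+|\ell(0)|)\Lambda$. This proves (i), and shows that $m$, $b$ and $D$ are bounded above and below by positive constants.

\medskip\noindent\emph{Part (ii).} The kernel $m(z)q(z,y)$ is symmetric, so $H$ is self-adjoint on $L^2(m\mu)$. Moreover,
\begin{equation}\label{eq:energy}
\int u\,(Hu)\,m\dd\mu=\eps\int bu^2m\dd\mu+\int(Su)^2\dd\gamma^*.
\end{equation}
Hence $H$ is invertible on $L^2(\mu)$ and $\|H^{-1}f\|_2\lesssim\|f\|_2/\eps$. For bounded $f$, the formula $u=(f-Pu)/D$ defines $u=H^{-1}f$ at every point. This $u$ is bounded, and it is continuous if $f$ is.

Call a positive function \emph{slow} if its logarithm is $(C/\eps)$-Lipschitz in each argument within each arm. Positive mixtures of slow functions are slow, as are products of boundedly many. Thus $p_I$, $m$ and $D^{\pm1}$ are slow, and so is $q$ on each block where it is not zero. A slow function $E$ on $\X_i$ satisfies $E(y)\lesssim M\int_{\B(y,\eps)}E\dd\mu_i$. Applying this to $E$ and $E^2$ gives
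\begin{equation}\label{eq:slow}
\|E\|_\infty\lesssim\sqrt M\,\|E\|_2\lesssim M\int E\dd\mu_i.
\end{equation}
In particular $q\lesssim M$, $\|q(z,\cdot)\|_2\lesssim\sqrt M$, and $p_I\lesssim M^{|I|-1}$ for $I\neq\emptyset$.

\begin{lemma}\label{lem:kernel}
Let $k=\psi/\eps$ and $s=\sup_z\|k(z,\cdot)\|_2$. There is a slow function $E_0$ on $\Z\times\Z$ with $q+|k|\lesssim E_0$ and $\sup_z\|E_0(z,\cdot)\|_2\lesssim s$. If one argument moves by a distance $t\le\eps$ within its arm, $k(z,y)$ changes by at most $CE_0(z,y)t/\eps$. Furthermore,
\[
\sigma\lesssim\eps s\lesssim\min\{\sqrt M,\,1+\sigma\}.
\]
\end{lemma}

\begin{proof}
Let $B=D^{-1}P$, and let $K=-(\mathrm{Id}+B)^{-1}B$ be the operator with kernel $k$. Then
\[
K=-B-KB=-B+B^2+BKB.
\]
These identities hold pointwise for the kernels, which are continuous. Let $E_0$ be the kernel of $B+B^2+B|K|B$, where $|K|$ has kernel $|k|$. It is positive and slow. The bounds on $q$, on $k$ and on the increments of $k$ follow because $z$ and $y$ enter only through the outer factors $B$.

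The kernel of $B$ has bounded row and column integrals, because $m\asymp1$. By the Schur test and Minkowski's inequality, multiplying a kernel by $B$ on either side increases the largest $L^2$ norm of its rows by at most a constant factor. Since $B=-K-KB$, the rows of $B$, and hence of $E_0$, have norm $O(s)$.

The bound $\sigma\lesssim\eps s$ is immediate. Next, $|Kf(z)|\le\|q(z,\cdot)\|_2\|H^{-1}Df\|_2\lesssim\sqrt M\|f\|_2/\eps$, so $\eps s\lesssim\sqrt M$.

It remains to show that the means $a_i=\int\psi(z,\cdot)\dd\mu_i$ are $O(1+\sigma)$. We have $H1_i=1+\eps b1_i$. Applying $KD^{-1}H=-B$ to $1_i$ gives
\[
T+\eps\int\psi(z,\cdot)\frac bD\dd\mu_i=O(\eps),\qquad\text{where }T=\int\frac{\psi(z,\cdot)}{D}\dd\mu.
\]
Let $\alpha_i=\int D^{-1}\dd\mu_i\asymp1$ and $\beta_i=\int bD^{-1}\dd\mu_i\asymp1$. Replacing $\psi(z,\cdot)$ by its means gives $\beta_ia_i=-T/\eps+O(1+\sigma)$ and $T=\sum_i\alpha_ia_i+O(\sigma)$. Hence $(\eps+\sum_i\alpha_i/\beta_i)\,T/\eps=O(1+\sigma)$, and so $a_i=O(1+\sigma)$.
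\end{proof}

Only the lower bound on $\sigma$ is left. For $j\ne i$ we have $H(1_i-1_j)=\eps b(1_i-1_j)$. By self-adjointness, for $y\in\X_i$,
\[
\int bm\,(1_i-1_j)\,\psi(\cdot,y)\dd\mu=-\int m\,(1_i-1_j)\,q(\cdot,y)\dd\mu=m(y).
\]
Minkowski's inequality gives $\Var_{\mu_i}(m)\lesssim\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\nu$ be either $\hat\mu$ or $\tilde\mu$. In both cases $\nu_1,\dots,\nu_J$ are independent. ``With high probability'' means with probability at least $1-C/N$ over the data and the resampling. We use a bounded number of such events. Taking $\eta_0$ small makes $\delta\le\Lambda\eta$ small and ensures $\eps\ge\delta\ge N^{-1/2}$. We first prove two lemmas and then the theorem.

\begin{lemma}\label{lem:conc}
Let $\theta$ range over a product of boundedly many of the $\X_j$, and let $y$ range over $\X_i$. Let $E(\theta,y)$ be slow. Let $F$ be measurable, with $|F|\le E$ and $|F(\theta,y)-F(\theta',y)|\le N^C|\theta-\theta'|E(\theta,y)$ for $|\theta-\theta'|\le\eps$. Then with high probability, for all $\theta$,
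\[
\Big|\int F(\theta,\cdot)\dd(\nu_i-\mu_i)\Big|\lesssim\sqrt{L/N}\,\|E(\theta,\cdot)\|_2\lesssim\delta\int E(\theta,\cdot)\dd\mu_i.
\]
The functions $F$ and $E$ may depend on $(\nu_j)_{j\ne i}$.
\end{lemma}

\begin{proof}
Condition on the other arms, and fix $\theta$ and an exponent $A$. By Bernstein's inequality and \eqref{eq:slow}, with probability $1-O(N^{-A})$,
\[
\Big|\int F\dd(\hat\mu_i-\mu_i)\Big|\lesssim\sqrt{L/N}\,\|E\|_2+(L/N)\|E\|_\infty\lesssim\sqrt{L/N}\,\|E\|_2\lesssim\delta\int E\dd\mu_i.
\]
The same bound for the slow function $E^2$ gives $\int E^2\dd\hat\mu_i\lesssim\|E\|_2^2$. Bernstein's inequality given the data then yields the displayed bound for $\tilde\mu_i-\hat\mu_i$. Apply this to $F$ and to $E$ on a net of mesh $N^{-C-1}$, which has polynomially many points. Moving to the nearest net point changes the integral by at most $N^{-1}\int E\dd(\nu_i+\mu_i)\lesssim N^{-1}\|E\|_2$.
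\end{proof}

\begin{lemma}\label{lem:mult}
Let $(n_t)$ be multinomial with $n\asymp N$ trials and probabilities $(\pi_t)$. One can construct independent standard normals $(Z_t)$ such that, for every $A$ and every vector $F$ with $\sum_t\pi_tF_t=0$, with probability $1-O(N^{-A})$,
\[
\Big|\frac1{\sqrt n}\sum_tF_tn_t-\sum_tF_t\sqrt{\pi_t}\,Z_t\Big|\le C_A\Big\{\frac{L^2}{\sqrt N}\Big(\sum_tF_t^2\Big)^{1/2}+\frac L{N^{1/4}}\Big(\sum_t\pi_tF_t^2\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Extend the trials to an infinite sequence and stop it at an independent Poisson$(n)$ time $n'$. The resulting counts $n_t'$ are independent Poisson$(n\pi_t)$ variables. By Theorem 1 of \citet{KMT}, a centered sum of $r\ge1$ independent Poisson$(1)$ variables can be coupled with a $\mathcal{N}(0,r)$ variable so that their distance exceeds $C\log r+x$ with probability at most $Ce^{-x/C}$. Take $r=\lfloor n\pi_t\rfloor$, and add independent Poisson and normal variables for the fractional part. Doing this independently for each $t$ gives $Z_t$ such that the variables $e_t=n_t'-n\pi_t-\sqrt{n\pi_t}Z_t$ are independent and centered, with subexponential norm $O(L)$.

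By Bernstein's inequality, $|\sum_tF_te_t|\lesssim L^2(\sum_tF_t^2)^{1/2}$ with the stated probability. Given $n'$, the difference $\sum_tF_t(n_t'-n_t)$ is a sum of $|n'-n|$ independent centered terms, and $|n'-n|\lesssim\sqrt{NL}$ with the stated probability. Bernstein's inequality bounds this sum by a multiple of $N^{1/4}L(\sum_t\pi_tF_t^2)^{1/2}+L\max_t|F_t|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varphi^\nu$ solve \eqref{eq:foc}, and put
\[
u=\frac{\varphi^\nu-\varphi^*}{\eps},\qquad\xi=\int q(\cdot,y)\dd(\nu-\mu)(y),\qquad v=-H^{-1}\xi=\int k(\cdot,y)\dd(\nu-\mu)(y).
\]
Let $\tau=s\sqrt{L/N}$. Steps 1--4 show that $\|u-v\|_\infty\lesssim\eta\tau$ with high probability. Step 5 constructs the Gaussian processes.

\medskip\noindent\emph{Step 1: sampling estimates.} The claims in this step hold with high probability. Lemma \ref{lem:conc} with $F=E=p_{I\cup\{i\}}$ gives $\int p_{I\cup\{i\}}\dd\nu_i=(1+O(\delta))p_I$ uniformly, for all $I$ and $i\notin I$. Integrating one variable at a time, we obtain
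\begin{equation}\label{eq:mult}
p^\nu_I:=\int p\dd\nu_{-I}=(1+O(\delta))\,p_I.
\end{equation}
Chernoff's inequality, applied to the $\eps$-balls around an $\eps$-net (twice when $\nu=\tilde\mu$), also gives
\begin{equation}\label{eq:balls}
\nu_i(\B(y,2\eps))\ge1/(4M)\qquad\text{for all }y\in\X_i.
\end{equation}
Define $\zeta=\log(p^\nu_{\{j\}}/m)$ on $\X_j$. Define $q_\nu=p^\nu_{\{j,i\}}/p^\nu_{\{j\}}$ on $\X_j\times\X_i$ for $i\ne j$, and $q_\nu=0$ for $i=j$. Let $P_\nu f=\int q_\nu(\cdot,y)f(y)\dd\nu(y)$ and $H_\nu=D+P_\nu$. By \eqref{eq:mult}, $\|\zeta\|_\infty\lesssim\delta$ and $q_\nu=(1+O(\delta))q\lesssim M$. We claim that
\begin{equation}\label{eq:sampling}
\|v\|_\infty+\|\xi\|_\infty+\|\zeta\|_\infty\lesssim\tau,\qquad\|H_\nu v+\zeta\|_\infty\lesssim\delta\tau.
\end{equation}
The bounds on $v$ and $\xi$ follow from Lemmas \ref{lem:kernel} and \ref{lem:conc}.

For $z\in\X_j$, replacing $\mu_i$ by $\nu_i$ one arm at a time gives
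\[
e^{\zeta(z)}-1=\sum_{i\ne j}\int q^{(i)}(z,y)\dd(\nu_i-\mu_i)(y).
\]
Here $q^{(i)}$ is defined like $q$, except that the arms $l<i$, $l\ne j$, are integrated against $\nu_l$. It is slow and does not depend on $\nu_i$. As in \eqref{eq:mult}, $|q^{(i)}-q|\le C\delta q$ on an event of high probability determined by the other arms. Lemma \ref{lem:conc} with $F=q^{(i)}-q$ and $E=C\delta q$ gives $|e^\zeta-1-\xi|\lesssim\delta\tau$. Hence $|\zeta|\lesssim\tau$, $\zeta^2\lesssim\delta\tau$ and $|\zeta-\xi|\lesssim\delta\tau$.

Next, $H_\nu v+\zeta=(P_\nu-P)v+\zeta-\xi$, and
\[
(P_\nu-P)v(z)=\int q(z,y)v(y)\dd(\nu-\mu)(y)+O(\delta\tau).
\]
Substitute $v=-\xi/D-Pv/D$. The restriction of $\xi$ to $\X_i$ does not depend on $\nu_i$. By Lemma \ref{lem:conc} with $E=q\sup_{\X_i}|\xi|$, the first part contributes $O(\delta\tau)$. For the second part, Lemma \ref{lem:conc} with $\theta=(z,y')$ gives
\[
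\Big|\int\frac{q(z,y)q(y,y')}{D(y)}\dd(\nu-\mu)(y)\Big|\lesssim\delta\int q(z,y)q(y,y')\dd\mu(y).
\]
Integrating against $|v(y')|\dd\mu(y')$ gives $O(\delta\tau)$. This proves \eqref{eq:sampling}. Steps 2--4 are deterministic on the event of this step.

\medskip\noindent\emph{Step 2: preliminary bounds on $u$.} Let $\gamma_\nu=p\,\nu^\otimes$. Its marginals form the measure $\pi_\nu=me^\zeta\nu$ on $\Z$, and we write $\|\cdot\|_\nu$ for the norm of $L^2(\pi_\nu)$. For $z\in\X_j$, let $\E_z$ be the expectation in which $x_j=z$ and the other coordinates have law $p(z,\cdot)\nu_{-j}/p^\nu_{\{j\}}(z)$. Then
\begin{equation}\label{eq:adjoint}
\E_z[Sf]=f(z)+P_\nu f(z),\quad\int f(z)\E_z[\Phi]\dd\pi_\nu(z)=\int(Sf)\Phi\dd\gamma_\nu,\quad\|P_\nu f\|_\infty\lesssim\sqrt M\|f\|_\nu.
\end{equation}
The last bound uses $q_\nu\lesssim M$ and $\int q_\nu(z,\cdot)\dd\nu=J-1$. The system \eqref{eq:foc} becomes
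\begin{equation}\label{eq:u}
\E_z[e^{Su}]=e^{-r(z)-\zeta(z)},\qquad r=\ell(\varphi^\nu)-\ell(\varphi^*).
\end{equation}
By Proposition \ref{prop:basic}(i), $r$ is bounded, $r=\eps bu+O(\eps^2u^2)$, and $r=\eps\bar bu$ for a function $\bar b\asymp1$.

Subtract $1$ from \eqref{eq:u}, multiply by $u$ and integrate against $\pi_\nu$. Since $(1-e^{-t})/t\asymp1$ for bounded $t$, we get
\[
\int Su\,(e^{Su}-1)\dd\gamma_\nu+C^{-1}\eps\|u\|_\nu^2\le C\delta\|u\|_\nu.
\]
The first term is nonnegative. So $\|u\|_\nu\lesssim\delta/\eps$, and the first term is $O(\delta^2/\eps)$.

Suppose that $J=2$. If $u(z)=\|u\|_\infty$, then $Su\ge0$ under $\E_z$, and \eqref{eq:u} gives $r(z)\le-\zeta(z)$. The case $u(z)=-\|u\|_\infty$ is symmetric. Hence $\|u\|_\infty\lesssim\delta/\eps=\eta$.

Suppose that $J\ge3$. Since $u$ is $(2\Lambda/\eps)$-Lipschitz, \eqref{eq:balls} gives $\|u\|_\infty\le4\Lambda+C\sqrt M\|u\|_\nu\lesssim1$. By \eqref{eq:u}, $u(z)+r(z)=-\zeta(z)-\log\E_z[e^{Su-u(z)}]$. As $u$ and $r$ have the same sign, $|u|\lesssim\delta+P_\nu|u|\lesssim\delta+\sqrt M\delta/\eps\lesssim\eta$.

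For every $J$ we have therefore shown
\begin{equation}\label{eq:apriori}
\|u\|_\infty\lesssim\eta,\qquad\|u\|_\nu\lesssim\delta/\eps,\qquad\int(Su)^2\dd\gamma_\nu\lesssim\delta^2/\eps.
\end{equation}
Take $\eta_0$ so small that $\|u\|_\infty\le1/(2J)$. Let $R(z)=\E_z[Q(Su)]$ and $\Gamma(z)=\E_z[(Su)^2]$, so that $0\le R\le\Gamma$. Expanding \eqref{eq:u} gives
\begin{equation}\label{eq:expand}
H_\nu u+\zeta=-R+O(\zeta^2+\eps^2u^2).
\end{equation}
By \eqref{eq:sampling}, the difference $h=u-v$ satisfies
\begin{equation}\label{eq:h}
H_\nu h=-R+f,\qquad|f|\lesssim\delta\tau+\eps^2u^2.
\end{equation}

\medskip\noindent\emph{Step 3: the remainder for two arms.} Here $P_\nu$ is a Markov operator and $D\ge1+\eps/C$. By the Neumann series, $\mathcal{A}=(D-P_\nu)^{-1}$ preserves positivity, has norm $O(1/\eps)$ on bounded functions, and satisfies $|H_\nu^{-1}f'|\le\mathcal{A}|f'|$ for every bounded $f'$. We have
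\[
\Gamma=u^2+2uP_\nu u+P_\nu(u^2)=2uH_\nu u-(D-P_\nu)(u^2)-(D-1)u^2.
\]
After applying $\mathcal{A}$, the last two terms are nonpositive. Also $|H_\nu u|\le\Gamma+C\delta$, by \eqref{eq:expand} and $\eps\|u\|_\infty\lesssim\delta$. Therefore
\[
\mathcal{A}\Gamma\le2\|u\|_\infty\,(\mathcal{A}\Gamma+C\delta/\eps).
\]
Since $2\|u\|_\infty\le1/2$, this gives $\mathcal{A}\Gamma\lesssim\eta\|u\|_\infty$. By \eqref{eq:h},
\begin{equation}\label{eq:close}
\|h\|_\infty\lesssim\eta\,(\|u\|_\infty+\tau).
\end{equation}

\medskip\noindent\emph{Step 4: the remainder for three or more arms.} Multiply \eqref{eq:h} by $h$, integrate against $\pi_\nu$ and use \eqref{eq:adjoint}:
\[
\eps\int bh^2\dd\pi_\nu+\int(Sh)^2\dd\gamma_\nu=-\int(Sh)\,Q(Su)\dd\gamma_\nu+\int fh\dd\pi_\nu.
\]
Young's inequality gives $\eps\|h\|_\nu^2\lesssim\int Q(Su)^2\dd\gamma_\nu+\|f\|_\nu^2/\eps$. By \eqref{eq:apriori},
\[
\int Q(Su)^2\dd\gamma_\nu\lesssim\|u\|_\infty^2\,\delta^2/\eps,\qquad\|f\|_\nu\lesssim\delta(\tau+\|u\|_\infty).
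\]
Hence $\|h\|_\nu\lesssim(\delta/\eps)(\|u\|_\infty+\tau)$. Now $Dh=-R+f-P_\nu h$, so $\|h\|_\infty\lesssim\|u\|_\infty^2+\delta\tau+\sqrt M\|h\|_\nu$. This is again \eqref{eq:close}.

For every $J$, \eqref{eq:close} and $\|v\|_\infty\lesssim\tau$ imply, for small $\eta_0$,
\begin{equation}\label{eq:final}
\|u\|_\infty\lesssim\tau\lesssim\delta/\eps,\qquad\|u-v\|_\infty\lesssim\eta\tau.
\end{equation}
By Lemma \ref{lem:kernel}, $\eps\sqrt N\tau\lesssim\sqrt L(1+\sigma)$. Taking $\nu=\hat\mu$ proves part (i). Subtracting the expansions for $\tilde\mu$ and $\hat\mu$ gives the same bound for $\sqrt N(\tilde\varphi-\hat\varphi)-\sqrt N\int\psi(\cdot,y)\dd(\tilde\mu-\hat\mu)(y)$.

\medskip\noindent\emph{Step 5: Gaussian coupling.} We treat each arm $i$ separately. Let $\kappa=\delta^{1/(d+1)}$, so that $\kappa^{-d/2}\delta\le\kappa$ and $N^{-1/4}\le\kappa$. Partition $\X_i$ by a grid of cubes of diameter $\kappa\eps$. In each nonempty cell $t$ choose a point $y_t$, and let $\pi_t$ and $\hat\pi_t$ be the masses of the cell under $\mu_i$ and $\hat\mu_i$. Put $\bar\psi(z,y)=\psi(z,y_t)$ for $y$ in cell $t$.

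By Lemma \ref{lem:kernel}, $|\psi-\bar\psi|\lesssim\kappa\eps E_0$, and both functions are $N^C$-Lipschitz in $z$. By Lemma \ref{lem:conc}, replacing $\psi$ with $\bar\psi$ changes the empirical and bootstrap processes by $O(\kappa\sqrt L(1+\sigma))$ with high probability. The same holds for the $\mu_i$-Brownian bridge $\mathbb{W}_i$, by the following consequence of Dudley's bound and Gaussian concentration:
\begin{equation}\label{eq:gauss}
\parbox{0.85\textwidth}{a centered Gaussian process on a subset of $\Z$, with standard deviations at most $a$ and $L^2$ increments at most $N^Ca|z-z'|$ within arms, has supremum norm $O(a\sqrt L)$ with high probability.}
\end{equation}

Fix $z$ and let $F_t=\psi(z,y_t)-\int\bar\psi(z,\cdot)\dd\mu_i$. Each point lies in $O(\kappa^{-d})$ of the balls $\B(y_t,\eps)$. Hence $\sum_tE(y_t)^2\lesssim\kappa^{-d}M\|E\|_2^2$ for slow $E$. Taking $E=\eps E_0(z,\cdot)$ and $E=1$, we find
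\[
\sum_tF_t^2\lesssim\kappa^{-d}M(1+\sigma)^2,\qquad\text{while}\qquad\sum_t\pi_tF_t^2\lesssim(1+\sigma)^2.
\]
Lemma \ref{lem:mult} shows that $\sqrt{N_i}\int\bar\psi(z,\cdot)\dd(\hat\mu_i-\mu_i)$ is within $O(\kappa L^2(1+\sigma))$ of $\sum_tF_t\sqrt{\pi_t}Z_t$. There are polynomially many cells, so with high probability both expressions are $N^C$-Lipschitz in $z$. A union bound over a net makes the estimate uniform in $z$. The Gaussian sum has the law of the process $\mathbb{W}_i\bar\psi(z,\cdot)$. Using independent randomness, we realize $\mathbb{W}_i\psi(z,\cdot)$ jointly with it.

For the bootstrap, apply Lemma \ref{lem:mult} given the data, with probabilities $\hat\pi_t$ and $\hat F_t=F_t-\sum_l\hat\pi_lF_l$. The resulting $\tilde Z_t$ are independent standard normals given the data, and so they are independent of the data. By Bernstein's inequality and Lemma \ref{lem:conc}, with high probability,
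\[
\max_t|\sqrt{\hat\pi_t}-\sqrt{\pi_t}|\lesssim\sqrt{L/N},\qquad\sup_z\Big|\sum_t\hat\pi_tF_t\Big|\lesssim\sqrt{L/N}\,(1+\sigma).
\]
The vectors $(\hat F_t\sqrt{\hat\pi_t})$ and $(F_t\sqrt{\pi_t})$ are then at Euclidean distance $O(\kappa^{-d/2}\delta(1+\sigma))=O(\kappa(1+\sigma))$. In particular, $(\hat F,\hat\pi)$ satisfies the two bounds displayed for $(F,\pi)$. By Lemma \ref{lem:mult} and \eqref{eq:gauss}, $\sqrt{N_i}\int\bar\psi(z,\cdot)\dd(\tilde\mu_i-\hat\mu_i)$ is uniformly within $O(\kappa L^2(1+\sigma))$ of $\sum_tF_t\sqrt{\pi_t}\tilde Z_t$. We extend this sum to a bridge $\tilde{\mathbb{W}}_i$ as before.

Set $G(z)=\sum_i\sqrt{N/N_i}\,\mathbb{W}_i\psi(z,\cdot)$, and define $\tilde G$ likewise. The total error is of order $(\eta\sqrt L+\kappa L^2)(1+\sigma)\lesssim\eta^{1/(d+1)}L^2(1+\sigma)$. This proves part (ii).
\end{proof}

Under the local form of Assumption \ref{ass:div}, change $\ell$ outside a neighborhood of the fixed compact interval containing the values of $\varphi^*$, so that $\ell\in C^2(\mathbb{R})$ and $\ell'>0$. This leaves $\varphi^*$ and $\psi$ unchanged. By \eqref{eq:final}, with high probability the solutions of the modified empirical and bootstrap systems are within $O(\delta)$ of $\varphi^*$. They therefore solve the original systems. They are the only solutions, because the original dual is concave, and strictly concave near them.

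\subsection{Proof of Corollary \ref{cor:band}}

\emph{Part A.} The error $e$ in Theorem \ref{thm:main}(ii) is $o(\sigma/L^2)$. We show that
\begin{equation}\label{eq:anti}
\sup_t\mathbb{P}\big(|\,\|G\|_\infty-t\,|\le e\big)\to0.
\end{equation}
Let $\Z'$ be the set where $G$ has standard deviation at least $\sigma/L$. By \eqref{eq:gauss}, the supremum of $|G|$ outside $\Z'$ is $O_P(\sigma/\sqrt L)$. Some point of $\Z'$ has standard deviation $\sigma$. With probability tending to one, $\|G\|_\infty$ is thus within $1/N$ of the maximum of $|G|$ over a net of $\Z'$ with $N^C$ points.

Nazarov's inequality \citep[Lemma A.1]{CCK17} states that the maximum of $n\ge2$ jointly Gaussian centered variables, with standard deviations at least $a$, lies in a given interval of length $l$ with probability at most $Cl\sqrt{\log n}/a$. For the variables $\pm G(z)$ on the net, this bound is $O((e+1/N)L^{3/2}/\sigma)\to0$. This proves \eqref{eq:anti}.

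Theorem \ref{thm:main}(ii), Markov's inequality and \eqref{eq:anti} show that the distribution function of $\sqrt N\|\hat\varphi-\varphi^*\|_\infty$ and the conditional distribution function of $\sqrt N\|\tilde\varphi-\hat\varphi\|_\infty$ are uniformly within $o_P(1)$ of that of $\|G\|_\infty$. For every small $\iota>0$, with probability tending to one, $\sqrt N\hat t$ therefore lies between the $(1-\alpha-\iota)$- and $(1-\alpha+\iota)$-quantiles of $\|G\|_\infty$. The claim follows by letting $\iota\to0$.

\medskip\noindent\emph{Part B.} Here $M$ and $\psi$ are fixed, so the error in Theorem \ref{thm:main}(ii) tends to zero. The processes $\mathbb{W}_j\psi(z,\cdot)$ have continuous paths because $\psi$ is Lipschitz, and $\sqrt{N/N_j}\to\rho_j^{-1/2}$. \qed

\subsection{Proof of Corollary \ref{cor:matching}}

The hypothesis implies $\eta\to0$, so \eqref{eq:apriori} and \eqref{eq:final} apply with $\nu=\hat\mu$. In this proof let $h=H^{-1}\bar g$ and $g_0=g-Sh$. By \eqref{eq:energy},
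\[
\eps\int bh^2m\dd\mu+\int(Sh)^2\dd\gamma^*=\int g\,Sh\dd\gamma^*.
\]
Hence $\int g_0^2\dd\gamma^*\lesssim1$ and $\|h\|_2\lesssim\eps^{-1/2}$. Since $Dh=\bar g-Ph$, also $\|h\|_\infty\lesssim\sqrt{M/\eps}$. The equation $Hh=\bar g$ says that $\int g_0p\dd\mu_{-j}=\eps bmh$ on $\X_j$.

Let $T=\int g_0p\dd\nu_{-j}$ on $\X_j$. The matching $\hat\gamma=e^{Su}\gamma_\nu$ has marginals $me^{-r}\nu$. Therefore
\[
\int g\dd\hat\gamma=\int hme^{-r}\dd\nu+\int g_0\dd\gamma_\nu+\int uT\dd\nu+\int g_0\,Q(Su)\dd\gamma_\nu.
\]
We take the four terms in turn. By \eqref{eq:final}, the first equals $\int hm\dd\nu-\int\eps bmhu\dd\nu+O_P(\delta^2\eps^{-1/2})$.

The second is a $J$-sample U-statistic with kernel $g_0p$. For a nonempty set $I$ of arms, the Cauchy--Schwarz inequality gives
\[
\int\Big(\int g_0p\dd\mu_{-I}\Big)^2\dd\bigotimes_{i\in I}\mu_i\le\|p_I\|_\infty\int g_0^2\dd\gamma^*\lesssim M^{|I|-1}.
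\]
The term of its Hoeffding decomposition indexed by $I$ thus has variance $O(M^{|I|-1}N^{-|I|})$. So the second term equals $\int g_0\dd\gamma^*+\int\eps bmh\dd(\nu-\mu)+O_P(\sqrt M/N)$.

The same decomposition with $x_j$ held fixed gives $\E\int(T-\eps bmh)^2\dd\nu\lesssim M/N$. So the third term equals $\int\eps bmhu\dd\nu+O_P(\delta^2/\eps)$.

The fourth term is at most
\[
C\|u\|_\infty\Big(\int g_0^2\dd\gamma_\nu\Big)^{1/2}\Big(\int(Su)^2\dd\gamma_\nu\Big)^{1/2}=O_P(\delta^2\eps^{-3/2})
\]
in absolute value. On adding the four, the terms linear in $u$ cancel. Since $\int g\dd\gamma^*=\int g_0\dd\gamma^*+\int hm\dd\mu$, we obtain
\[
\int g\dd(\hat\gamma-\gamma^*)=\int\chi_g\dd(\hat\mu-\mu)+O_P(\delta^2\eps^{-3/2}).
\]
The remainder is $o_P(N^{-1/2})$ by hypothesis. As $\|\chi_g\|_\infty=o(\sqrt N)$, the Lindeberg--Feller theorem gives the remaining claims. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

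Here $w(t)=e^{-t}$, and constants may also depend on $\beta$ and $A$. Both examples start from a probability measure $\gamma_0$ on a finite product set. Its marginals $\mu_j$ have smallest atom of order $\eps^\beta$. The arms have equal size, and $L\asymp\log(1/\eps)$. Put
\[
\gamma=(1-N^{-2})\gamma_0+N^{-2}\mu^\otimes,\qquad c=-\eps\log\frac{\dd\gamma}{\dd\mu^\otimes}.
\]
Then $|c|\lesssim\eps L$. Place the $O(\eps^{-\beta})$ atoms in $[0,1]^d$ at mutual distances at least of order $\eps^{\beta/d}\gg\eps L$. For small $\eps$ the cost is $1$-Lipschitz, and $1/M$ is the mass of the smallest atom. The system \eqref{eq:foc} is solved by $\varphi^*=0$, and $\gamma^*=\gamma$. Adding a constant to $c$ shifts $\varphi^*$ and $\hat\varphi$ equally, so the cost can also be made nonnegative.

With probability tending to one, every atom is observed. Let $W=\dd\hat\mu/\dd\mu-1$, $\omega=\log(1+W)$ and $U=\hat\varphi/\eps+\omega$. With $F=e^{SU}-1$, the empirical system reads
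\begin{equation}\label{eq:U}
\E_\gamma[F\mid x_j=z]=\exp\big((1+\eps)\omega(z)-\eps U(z)\big)-1.
\end{equation}
Write $I(z)=\E_{\gamma_0}[F\mid x_j=z]$. When $U$ is bounded, $I(z)$ differs from the left side by $O(N^{-2})$.

\medskip\noindent\emph{Part (i).} Let $\X_1=\{x,x'\}$, $\X_2=\{y,y'\}$ and $\alpha=\eps^\beta$. Take $N_1=N_2=\lceil A/(\alpha\eps^2)\rceil$ and
\[
\gamma_0(x,y)=\alpha,\qquad\gamma_0(x,y')=\eps\alpha,\qquad\gamma_0(x',y')=1-\alpha-\eps\alpha.
\]
Then $M=1/\alpha$. The pair $(\omega(x),\omega(y))/\eps$ converges to two independent $\mathcal{N}(0,1/A)$ variables, while $\omega(x')$ and $\omega(y')$ are $o_P(\eps)$. Evaluating \eqref{eq:U} where $|U|$ is largest gives $\eps\|U\|_\infty\le(1+\eps)\|\omega\|_\infty$. Hence $U=O_P(1)$ and $I=\omega-\eps U+o_P(\eps)$.

By the definition of $I$, we have $F(x',y')=I(x')=I(y')+O_P(\eps\alpha)$. The first equality gives $U(x')+U(y')=o_P(1)$, and the second gives $U(x')-U(y')=o_P(1)$. So $U(y')=o_P(1)$. Similarly,
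\[
F(x,y)=I(y),\qquad F(x,y)+\eps F(x,y')=(1+\eps)I(x).
\]
The first equation gives $U(y)=-U(x)+o_P(1)$. Subtracting it from the second and dividing by $\eps$ yields
\[
e^{U(x)}-1+2U(x)=\frac{\omega(x)-\omega(y)}{\eps}+o_P(1).
\]
The map $\Phi(t)=e^t-1+2t$ is an increasing bijection of $\mathbb{R}$. It follows that
\[
\sqrt{N/M}\,\hat\varphi(x)\rightsquigarrow\sqrt{2A}\;\Phi^{-1}(Z),\qquad Z\sim\mathcal{N}(0,2/A).
\]
This law is nondegenerate and its right tail decays doubly exponentially, so it is not Gaussian. Since $1+\sigma\lesssim\sqrt M$ and weak limits of Gaussian laws are Gaussian, no coupling with error $o_P(1+\sigma)$ exists.

\medskip\noindent\emph{Part (ii): construction.} First let $J=3$. Take a rooted tree with levels $0,\dots,n$ in which each non-leaf vertex has four children, grouped in two pairs. A vertex at level $l$ together with one of its pairs is a \emph{tree triple} of level $l$. Color the vertices with $1,2,3$ so that each tree triple has all three colors. Take three copies of the tree, with the colors shifted cyclically. The three copies of a leaf form a \emph{leaf triple}, which also has all three colors. Two leaf triples are \emph{siblings} if their leaves form a pair.

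Let $\X_j$ be the set of vertices of color $j$. Let $\gamma_0$ give mass $\alpha$ to each tree triple and $\eps\alpha$ to each leaf triple, where $\alpha\asymp4^{-n}$ normalizes the total. Roots, inner vertices and leaves have masses $2\alpha$, $3\alpha$ and $(1+\eps)\alpha$. Hence $M\asymp4^n$. Set $\eps=4^{-n/\beta}$ and choose $N$ so that
\[
\lambda:=\frac1{\eps\sqrt{N\alpha}}\asymp n^32^{-n}.
\]
Then $L\asymp n$ and $N\asymp M^2/(\eps^2L^6)$. Both $\eps$ and $\lambda$ decay exponentially in $n$.

A bar with subscript $l$ denotes the average over the vertices, or over the tree triples, of level $l$ in all three copies. A bar with subscript $*$ denotes the average over leaf triples. With probability tending to one,
\begin{equation}\label{eq:noise}
\|W\|_\infty+\max_l2^l|\bar W_l|\lesssim\eps\lambda\sqrt n,\qquad\operatorname*{average}_{\text{siblings }e,e'}\big(SW(e)-SW(e')\big)^2\gtrsim\eps^2\lambda^2.
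\end{equation}
The first bound is Bernstein's inequality, since level $l$ has $4^l$ vertices of each color, all of equal mass. For the second, condition on the number of observations from each arm in each sibling union $e\cup e'$. With probability tending to one these numbers are all of order $N\alpha$. The differences $SW(e)-SW(e')$ are then independent. Each is a sum of order $N\alpha$ independent signs, divided by a number of order $N\alpha$. Chebyshev's inequality gives the claim.

\medskip\noindent\emph{Part (ii): the lower bound.} Fix any $C_0$. We show that, for large $n$, \eqref{eq:noise} is incompatible with $\|U\|_\infty\le C_0\lambda n$. Suppose that both hold. Then \eqref{eq:U} gives
\begin{equation}\label{eq:I}
I=(1+\eps)W-\eps U+O(\eps^2\lambda^2n^2).
\end{equation}
Write $F=SU+Q$, where $Q=Q(SU)\asymp(SU)^2$. We have
\[
\int Q\dd\gamma_0\lesssim\int(SU)F\dd\gamma_0=\int UI\dd\mu\lesssim\eps\lambda^2n^2.
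\]
Hence $\bar Q_l\lesssim4^{n-l}\eps\lambda^2n^2$. Also $\bar Q_l\lesssim\lambda^2n^2$. The geometric mean of these bounds gives
\begin{equation}\label{eq:Qsum}
\sum_{l<n}2^l\bar Q_l\lesssim2^n\sqrt\eps\,\lambda^2n^3=o(\lambda).
\end{equation}

Let $Y=\max_l2^l|\bar U_l|$. By \eqref{eq:noise} and \eqref{eq:I}, $2^l|\bar I_l|\lesssim\eps(\lambda n+Y)$ for all $l$. Averaging the definition of $I$ over each level gives
\begin{equation}\label{eq:levels}
\bar F_0=\bar I_0,\qquad2\bar F_l+\bar F_{l-1}=3\bar I_l\quad(0<l<n),\qquad\bar F_{n-1}+\eps\bar F_*=(1+\eps)\bar I_n.
\end{equation}
The first two relations imply, by induction, $2^l|\bar F_l|\lesssim n\eps(\lambda n+Y)$ for $l<n$. Averaging $SU=F-Q$ over the tree triples of level $l$ gives $\bar U_l+2\bar U_{l+1}=\bar F_l-\bar Q_l$. Thus
\[
Y\le|\bar U_0|+\sum_{l<n}2^l(|\bar F_l|+\bar Q_l)\lesssim\lambda n+n^2\eps(\lambda n+Y),
\]
by \eqref{eq:Qsum}. It follows that $Y\lesssim\lambda n$. Since $\bar F_*=3\bar U_n+\bar Q_*$, the last relation in \eqref{eq:levels} now gives
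\begin{equation}\label{eq:upper}
2^n\bar Q_*\lesssim\lambda n^2.
\end{equation}

On the other hand, let $e,e'$ be siblings. In each copy of the tree, their leaves $z,z'$ lie in the same tree triple. Hence $\eps(F(e)-F(e'))=(1+\eps)(I(z)-I(z'))$. Summing over the three copies and using \eqref{eq:I}, we get
\[
|SW(e)-SW(e')|\lesssim\eps\big(|SU(e)|+|SU(e')|\big)+\eps^2\lambda^2n^2.
\]
Square, average over siblings and use \eqref{eq:noise}. This gives $\bar Q_*\gtrsim\lambda^2$. With \eqref{eq:upper} we obtain $2^n\lambda\lesssim n^2$, which contradicts $2^n\lambda\asymp n^3$.

Thus $\|U\|_\infty/(\lambda n)\to\infty$ in probability. Since $\|\omega\|_\infty=o_P(\lambda)$ and $\sqrt N\eps\lambda\asymp\sqrt M$, this proves the lower bound on $\sqrt N\|\hat\varphi-\varphi^*\|_\infty$.

For $J>3$, add $J-3$ arms with one atom each, and let $t$ be the sum of $U$ over these atoms. On the first three arms, $U+t/(3+\eps)$ solves the three-arm system \eqref{eq:U}. Its norm is at most $J\|U\|_\infty$, so the same conclusion holds.

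Finally, $\Z$ has $O(M)$ points and $\sigma\lesssim\sqrt M$ by Proposition \ref{prop:basic}. Hence $\|G\|_\infty=O_P(\sqrt{ML})$, and no coupling with error $o_P(1+\sigma)$ exists. \qed

\end{document}
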